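# Self-Averaging Without a Margin: How Label Noise Decouples the Errors of Interpolating Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that fit the same training set can disagree on many inputs and still have almost the same test error. Theisen, Klusowski and Mahoney conjectured that this concentration is a general property of randomly drawn interpolators. We prove concentration for every log-concave prior, with label noise as the only hypothesis on the data. If both labels have conditional probability at least $\eta$, then after $n$ examples the expected variance of the test error is $O(\log n/(\eta\sqrt n))$. The bound does not involve the features, their dimension, their conditioning or the margin. Predictions at two fresh inputs also become asymptotically independent. For these learners, this explains why the disagreement of a single pair of models suffices to estimate the error of a calibrated ensemble, a question left open by Jiang, Nagarajan, Baek and Kolter. Counterexamples show that neither noise nor convexity can be dropped, and that the typical error can depend on the sample.

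## 1. Introduction

An overparameterized model can fit its training data in many ways, and some of them generalize very badly. A common approach to this difficulty is to study a typical solution, drawn from a prior conditioned on zero training error [1, 2, 3]. This approach is informative only if most solutions perform alike.

Theisen, Klusowski and Mahoney [4] observed that they do, for linear and random-feature classifiers. Their Conjecture 1 asks for concentration of the test error at a critical value, for any feature map and data distribution, under unspecified regularity conditions. A related question arises in the work of Jiang et al. [5]. They show that calibration makes disagreement equal to test error on average over training runs. In experiments one pair of runs is enough, and they leave the smallness of the variance to future work.

Here we show that ***label noise alone forces random interpolators to self-average, whatever the geometry of the features.*** Our contributions are the following.

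- **A concentration theorem with no geometric hypothesis.**
  - It covers every feature map, every log-concave prior and every ratio of sample size to dimension.
  - It needs no margin or eigenvalue bound, and no relation between the prior and the true labeling rule.
  - It gives pairwise independence of predictions, in addition to concentration of the error.
- **Consequences.**
  - The error distribution has the sharp step predicted in [4], located at the posterior mean error.
  - The equality between disagreement and error passes from averages to single pairs.
  - In a finite Bayesian network, the last layer contributes vanishing variance to the test error.
- **Limits of the phenomenon.**
  - Concentration can fail without noise, and independence can fail without log-concavity.
  - The critical value need not be deterministic, even for noisy labels and the prior of [4].

## 2. Related work

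### 2.1 Typical interpolators

The volume of the set of interpolators was computed by Gardner [1] for random patterns. Shcherbina and Tirozzi [6] and Talagrand [7] made this computation rigorous using convexity. Barbier, Panchenko and Sáenz [8] proved concentration of multioverlaps for a class of disordered log-concave measures.

The conjecture of [4] was supported there by an analysis of equicorrelated data. The closest later result is that of Chen and El Alaoui [9]. They prove a large deviation principle for the test error in a Gaussian mixture model and a Gaussian logistic model, when the ratio of samples to dimension is small enough. Where it applies, their result is more precise than ours, since it has a deterministic rate function and allows negative margins. Ours applies to arbitrary inputs, features and ratios.

### 2.2 Fluctuations between trained models

The closeness of disagreement to test error was reported in [10, 5]. Jordan [11] found experimentally that trained networks make approximately independent errors.

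When the labels are generated by the prior itself, approximate independence follows from the pinning lemma [12, 13]. That argument uses the chain rule for mutual information, and it does not extend to a misspecified model. Our theorem can be read as a pinning lemma in which the pinned values come from the wrong distribution.

We use two classical ideas. One is removing a single constraint, as in the cavity method [14]. The other is that the log-volume of a polyhedron is concave in the offsets of its facets [15, 16].

## 3. Preliminaries

**Setting.** The sample $S=((x_i,y_i))_{i\le n}$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}$. A prior is a jointly measurable random function $g:\mathcal X\to\mathbb R$, with classifier $f=\operatorname{sign}g$. The posterior is the prior conditioned on $y_ig(x_i)>0$ for all $i$.

We call $S$ *interpolable* if this event has positive probability. For other samples, all posterior quantities are set to zero. We write

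$$\operatorname{err}(f)=P(f(x)\ne y),\qquad \operatorname{dis}(f,f')=P(f(x)\ne f'(x)).$$

> **Definition 3.1 (Log-concave prior).** A prior is *log-concave* if every vector $(g(x_1),\dots,g(x_k))$ has a log-concave law and no $g(x)$ has an atom.

**Models covered.** The definition includes every Gaussian process with positive variances, such as the infinite-width limits of neural networks. It also includes $g(x)=\langle w,\phi(x)\rangle$, where $\phi(x)\ne0$ and $w$ has a log-concave density. Taking $w$ standard Gaussian gives the model of [4], the uniform distribution on interpolating directions.

**Amount of noise.** Let $\pi(x)=\min_yP(y\mid x)$, and define

$$\Delta_n=\inf_{0<\eta\le1/2}\left\{\frac{\log n}{\eta\sqrt n}+P\big(\pi(x)<\eta\big)\right\}.\tag{1}$$

We have $\Delta_n\to0$ for every fixed distribution with $\pi>0$ almost everywhere. The same holds for any sequence of distributions whose labels are flipped independently with probability $n^{-1/3}$. In Gaussian mixture and logistic models with bounded signal strength, the log-odds have Gaussian tails, so $\Delta_n=n^{-1/2+o(1)}$.

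## 4. The role of noise: a first look

This section gives intuition only. Consider $g(x)=\zeta_x-u$, where the $\zeta_x$ are independent and $u$ is shared by all inputs. The fraction of inputs labeled positive is a function of $u$. It concentrates only if the training data determine $u$. Take $\zeta_x$ exponential and $u\in[1,2]$, and compare two situations.

- **All labels positive.** Each example has likelihood $e^{-u}$. The log-likelihood is linear, so a log-concave prior can cancel it exactly and leave $u$ undetermined.
- **Both labels present.** A negative example has likelihood $1-e^{-u}$, which is strictly log-concave. No log-concave prior can cancel this curvature.

The general mechanism involves the ratio

$$\frac{\text{density of }g(x)\text{ at }0\text{, given }u}{\Pr\big(y\,g(x)>0\mid u\big)}.$$

Convexity forces this ratio to be nearly constant in $u$ for most training examples that constrain the posterior. With noise, both $(x,+1)$ and $(x,-1)$ are plausible training examples. Dividing their two ratios shows that the odds of a positive prediction are nearly constant in $u$.

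The proof makes this precise without having to identify a shared variable.

## 5. Self-averaging: emergence and limits

> **Theorem 5.1 (Simplified).** Let the prior be log-concave and suppose $\pi(x)\ge\eta$ almost surely. For $n\ge2$ and independent fresh inputs $x,x'$,
>
> $$\mathbb E\operatorname{Var}\big(\operatorname{err}(f)\mid S\big)\le\frac{C\log n}{\eta\sqrt n},\qquad \mathbb E\big|\operatorname{Cov}\big(f(x),f(x')\mid S\big)\big|\le C\Big(\frac{\log n}{\eta\sqrt n}\Big)^{1/2},$$
>
> where $C$ is an absolute constant.

Variances and covariances are taken over the posterior, with the inputs held fixed. The full statement is Theorem D.1. It holds for every distribution, with $\Delta_n$ as the rate, and also covers predicted class frequencies. Its proof has four steps.

- **(A)** The set of interpolators has one facet per example. We place a thin strip along each facet and show that the number of strips containing a posterior draw concentrates (App. B).
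- **(B)** As a result, most strips are representative of the whole posterior (App. C).
- **(C)** Flipping one label moves the posterior to the other side of a facet. The two strips on that facet look alike, so the two posteriors look alike (App. C).
- **(D)** Label noise and exchangeability transfer this conclusion from training inputs to fresh inputs (App. D).

### 5.1 The critical value

> **Corollary 5.2.** For a log-concave prior, let $e^*(S)=\mathbb E[\operatorname{err}(f)\mid S]$. For every $t>0$,
>
> $$\mathbb E\,\Pr\big(|\operatorname{err}(f)-e^*(S)|\ge t\mid S\big)\le C\Delta_n/t^2 .$$

This follows from Theorem D.1 and Chebyshev's inequality. Whenever $\Delta_n\to0$, the error distribution therefore approaches a step at $e^*(S)$ in probability. The features, the prior and $P$ may all change with $n$.

### 5.2 A single pair of models

> **Corollary 5.3.** For a log-concave prior, let $f,f'$ be independent posterior draws, and put $b(S)=\mathbb E[\operatorname{dis}(f,f')-\operatorname{err}(f)\mid S]$. Then
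>
> $$\mathbb E\Big[\big(\operatorname{dis}(f,f')-\operatorname{err}(f)-b(S)\big)^2\Big]\le C\sqrt{\Delta_n}.$$

Write $p_S(x)=\Pr(f(x)=1\mid S)$. The ensemble is calibrated if $P(y=1\mid p_S(x))=p_S(x)$. In that case $b(S)=0$, because both means equal $\mathbb E_x[2p_S(1-p_S)]$ [5]. The corollary then says that one pair of draws estimates the test error from unlabeled data.

### 5.3 Finite networks

Consider any finite network with hidden weights $U$, drawn from any prior. Suppose the output weights and output bias are independent of $U$ and have a log-concave density. Now condition *all* layers on interpolation. Theorem D.1 gives

$$\mathbb E\operatorname{Var}\big(\operatorname{err}(f)\mid S,U\big)\le C\Delta_n,$$

even though the posterior of $U$ depends on the labels. When $\Delta_n\to0$, any posterior variance that remains comes from the hidden representation.

### 5.4 Hypotheses that cannot be dropped

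> **Theorem 5.4.**
>
> **I.** For every $n\ge2$ and $\eta\in[0,1/4]$, there is a linear model with a log-concave prior and $\pi\equiv\eta$ such that $\mathbb E\operatorname{Var}(\operatorname{err}(f)\mid S)\ge c/(1+\eta n)$. Here $c>0$ is an absolute constant.
>
> **II.** There is a sequence of mixtures of log-concave priors, with $\pi\equiv1/2$, for which $\mathbb E|\operatorname{Cov}(f(x),f(x')\mid S)|$ does not tend to zero.
>
> **III.** Let $n/N\to\alpha\in(0,10^{-3}]$, and use the uniform prior on directions in $\mathbb R^N$. There are distributions with $\pi\equiv0.1$ such that, for large $n$, each of the following has probability at least $0.3$: $S$ is interpolable with $e^*(S)\le0.46$, and $S$ is interpolable with $e^*(S)\ge0.49$.

The three constructions are in App. E.

## 6. Discussion

Concentration of the test error among interpolators follows from convexity and label noise, without solving the model. In particular, replacing $\phi$ by $A\phi$ leaves our bounds unchanged for every invertible matrix $A$, however ill-conditioned.

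The conjecture of [4] combines two claims: that errors concentrate, and that they do so at a value independent of the sample. With label noise as the regularity condition, the first claim holds in probability and the second can fail. In our counterexample, a single rare training example moves the critical value, although concentration holds both with and without it.

## Impact statement

This work is theoretical. It supports evaluating a posterior from very few draws in the models considered. Small variance between draws does not imply small error, nor stability under a change of training set.

# Appendix

## A. Notation and tools

**Log-concavity.** A measure $\mu$ on $\mathbb R^k$ is log-concave if $\mu(tA+(1-t)B)\ge\mu(A)^t\mu(B)^{1-t}$ for compact $A,B$ and $t\in(0,1)$. We use the following facts [16, 17].

- The property is preserved by linear images, independent products, and conditioning on convex sets of positive measure.
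- A continuous density of a log-concave measure is a log-concave function.
- The mass of a translate of a convex set is a log-concave function of the translation.

**Smoothing.** We allow a latent variable $U$ and assume that the prior is log-concave given $U$. Fix $\sigma>0$ and put

$$X_i=g(x_i)+\sigma\xi_i,$$

with independent standard Gaussians $\xi_i$. The *smoothed posterior* conditions $(U,g,\xi)$ on $y_iX_i>0$ for all $i$. It exists for every sample. Our bounds will not depend on $\sigma$, and we let $\sigma\to0$ at the end. The standard Gaussian distribution function is $\Phi$.

**Parameters.** Let $m_0$ be such that $48\log m\le\sqrt m$ for all $m\ge m_0$. For $m\ge m_0$, put

$$\tau=m^{-1/2},\qquad K=170\sqrt m\log m.$$

For $c\in[0,1]^m$ we write $\|c\|=\sum_ic_i$.

**Objects attached to a labeling.** In Apps. B and C, the inputs $x_1,\dots,x_m$ and the value of $U$ are fixed. For $y\in\{\pm1\}^m$ we define the following.

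- $\nu_y$ is the law of $(g,\xi)$ given $y_kX_k>0$ for all $k$.
- The *cavity law* of index $i$ imposes only the constraints with $k\ne i$.
- $q_i\in(0,1)$ is the cavity probability of $y_iX_i<0$, and $I=\{i:q_i\ge1/m\}$.
- $Z_i=\gamma_iy_iX_i$, where $\gamma_i>0$ is chosen so that the cavity density of $Z_i$ at zero is $q_i(1-q_i)$. **The scale $\gamma_i$ does not change when $y_i$ is flipped.**
- $B_i=\{0<Z_i\le\tau\}$ is the strip along facet $i$.

Finally, with $e_i$ the coordinate vectors, let

$$V(b)=\frac{\Pr(Z_k>b_k\ \forall k)}{\Pr(Z_k>0\ \forall k)},\qquad \rho_i(t)=-\partial_iV(te_i),\qquad\rho_{ij}(s,t)=\partial_i\partial_jV(se_i+te_j)\quad(i\ne j).$$

Up to normalization, $\rho_i$ and $\rho_{ij}$ are the densities of $Z_i$ and $(Z_i,Z_j)$ when all other constraints hold. The three functions are smooth, positive and log-concave.

By the choice of scale, $\rho_i(0)=q_i$. The tangent plane to $\log V$ at zero therefore gives

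$$V(b)\le\exp\Big(-\sum_kq_kb_k\Big)\qquad\text{for all }b\in\mathbb R^m.\tag{2}$$

## B. Strips along the facets

Throughout this section, $y$ is an arbitrary labeling and $\nu=\nu_y$.

### B.1 One constraint

> **Lemma B.1.** For every $i$,
>
> $$\Big|\frac{\nu(B_i)}{\tau}-q_i\Big|\le\tau q_i,\qquad\int_{-1}^{-1/4}\rho_i\ge\frac{q_i}3,\qquad\rho_i'(0)\le q_i.$$

*Proof.* Write $q=q_i$ and $G(t)=\int_0^t\rho_i$ for real $t$. By (2), $G(t)\ge1-e^{-qt}$.

The function $t\mapsto\int_{-\infty}^t\rho_i$ is log-concave. At zero it has value $q/(1-q)$ and derivative $q$. Its tangent bound gives

$$G(t)\le\frac{q}{1-q}\big(e^{(1-q)t}-1\big).$$

By convexity, $e^{at}-1\le a(e^t-1)$ for $a\in[0,1]$ and all real $t$. Hence

$$q(1-e^{-t})\le G(t)\le q(e^t-1)\qquad\text{for all }t\in\mathbb R.$$

Taking $t=\tau$ proves the first claim. The second follows from

$$G(-1/4)-G(-1)\ge q(2-e^{1/4}-e^{-1})\ge q/3.$$

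Comparing second-order terms of the upper bound at zero proves the third. ∎

### B.2 Two constraints

For $i\in I$, let $J_i$ be the set of indices $j\ne i$ such that $\rho_{ij}<m^{-2}$ on the whole rectangle $[-1,-\frac14]\times[0,\frac18]$. These exceptional indices have small total weight.

> **Lemma B.2.** For every $i\in I$, $\ \sum_{j\in J_i}q_j\le16\log m$.

*Proof.* Measure all probabilities in units of $\Pr(Z_k>0\ \forall k)$. By Lemma B.1, the event

$$\{Z_i\in(-1,-1/4),\ \ Z_k>0\ \forall k\ne i\}$$

has mass at least $q_i/3$. The part of it on which $Z_j\le1/8$ for some $j\in J_i$ has mass at most $m\cdot m^{-2}\cdot\frac3{32}\le q_i/6$.

Let $b_i=-1$, let $b_j=1/8$ for $j\in J_i$, and let all other coordinates of $b$ be zero. The rest of the event lies in $\{Z_k>b_k\ \forall k\}$. By (2),

$$\frac1{6m}\le\frac{q_i}6\le V(b)\le\exp\Big(1-\frac18\sum_{j\in J_i}q_j\Big).$$

The sum is therefore at most $8(1+\log 6m)\le16\log m$. ∎

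For the remaining pairs, the probability of lying in both strips is controlled by the density at the corner.

> **Lemma B.3.** Let $i\ne j$ belong to $I$, with $j\notin J_i$ and $i\notin J_j$. Then
>
> $$\nu(B_i\cap B_j)\le\tau^2(1+96\tau\log m)\,\rho_{ij}(0,0).$$

*Proof.* Put $Q=\nu(B_i\cap B_j)/\tau^2$. Lemma B.1 gives $Q\le2/\tau\le m$. Since $Q$ is the average of $\rho_{ij}$ over $[0,\tau]^2$, some point $z$ of that square has $\rho_{ij}(z)\ge Q$.

By hypothesis, $\rho_{ij}\ge m^{-2}$ at two points $(-s,t)$ and $(t',-s')$, where $s,s'\ge1/4$ and $t,t'\in[0,1/8]$. The equation

$$z+\lambda(-s,t)+\lambda'(t',-s')=0$$

has the nonnegative solution

$$\lambda=\frac{s'z_1+t'z_2}{ss'-tt'},\qquad\lambda'=\frac{tz_1+sz_2}{ss'-tt'}.$$

Adding its two coordinates gives $\lambda(s-t)+\lambda'(s'-t')=z_1+z_2$. Hence $\Lambda=\lambda+\lambda'\le16\tau$.

The origin is thus a convex combination of the three points. By log-concavity,

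$$(1+\Lambda)\log\rho_{ij}(0,0)\ge\log Q-2\Lambda\log m.$$

Rearranging,

$$\log\frac{Q}{\rho_{ij}(0,0)}\le\frac{\Lambda}{1+\Lambda}\log(Qm^2)\le48\tau\log m\le1.$$

The claim follows from $e^a\le1+2a$ on $[0,1]$. ∎

### B.3 Concentration of the strip count

> **Proposition B.4.** Let $c\in[0,1]^m$ be supported on $I$, and put $H_c=\tau^{-1}\sum_ic_i\mathbf 1_{B_i}$. Then
>
> $$\mathbb E_\nu H_c\le2\|c\|,\qquad\operatorname{Var}_\nu(H_c)\le K\|c\|.$$

*Proof.* Put $d=\sum_ic_iq_i$, so that $d^2\le m\|c\|$. Lemma B.1 gives the bound on the mean, and also

$$(\mathbb E_\nu H_c)^2\ge(1-2\tau)d^2.$$

Since $\log V$ is concave and $V(0)=1$, we have $c^\top\nabla^2V(0)\,c\le(c^\top\nabla V(0))^2=d^2$. The diagonal entries of this Hessian are $-\rho_i'(0)\ge-q_i$. Therefore

$$\sum_{i\ne j}c_ic_j\rho_{ij}(0,0)\le d^2+\|c\|.\tag{3}$$

We now split $\mathbb E_\nu H_c^2=\tau^{-2}\sum_{i,j}c_ic_j\nu(B_i\cap B_j)$ into three parts.

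- The diagonal contributes at most $2\|c\|/\tau$.
- By Lemma B.2, the pairs with $j\in J_i$ or $i\in J_j$ contribute at most
$$2\sum_{i\in I}c_i\sum_{j\in J_i}\frac{2q_j}{\tau}\le\frac{64\|c\|\log m}{\tau}.$$
- By Lemma B.3 and (3), the other pairs contribute at most $(1+96\tau\log m)(d^2+\|c\|)$.

Subtracting the squared mean gives

$$\operatorname{Var}_\nu(H_c)\le\frac{(2+64\log m)\|c\|}{\tau}+3\|c\|+98\,\tau d^2\log m\le K\|c\|.\qquad∎$$

## C. Crossing a facet

A *threshold event* is an event $T=\{g(x)>r\}$. A *threshold statistic* is a random variable

$$F=\int\mathbf 1\{g(x)>r\}\,\omega(dx,dr),$$

where $\omega$ is a signed measure of total variation at most one. In particular $|F|\le1$.

For a threshold event $T$ and a labeling $y$, we define an enlargement $T^y\supseteq T$. If $\nu_y(T)\ge\tau$, let $T^y=T$. Otherwise, lower the threshold until the event has $\nu_y$-probability exactly $\tau$. This is possible because $g(x)$ has no atom.

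Now fix $i$ and the labels other than $y_i$. Let $\mu$ be the cavity law, and put $M_\pm=\mu(\pm X_i>0)$. The two choices $y_i=\pm1$ give labelings $y^\pm$, posteriors $\nu_\pm$, enlargements $T^\pm$ and strips $B^\pm$. Since the two labelings share the scale $\gamma_i$,

$$B^+=\{0<\gamma_iX_i\le\tau\},\qquad B^-=\{-\tau\le\gamma_iX_i<0\}.$$

For the labeling $y^\pm$ we have $q_i=M_\mp$.

> **Lemma C.1.** For every threshold event $T$,
>
> $$|\mu(T\cap B^+)-\mu(T\cap B^-)|\le3\tau\sum_\pm M_\pm\,\nu_\pm(B^\pm\mid T^\pm).$$

*Proof.* The function $\Psi(t)=\mu(T^+\cap\{\gamma_iX_i>t\})$ is log-concave, and $\Psi(0)>0$. Put $A_\pm=\mu(T^+\cap B^\pm)$. The inequality $\Psi(-\tau)\Psi(\tau)\le\Psi(0)^2$ reads

$$(\Psi(0)+A_-)(\Psi(0)-A_+)\le\Psi(0)^2.$$

Lemma B.1 gives $A_-\le\mu(B^-)\le2\tau M_+M_-$. Hence

$$A_--A_+\le A_-\frac{A_+}{\Psi(0)}\le2\tau M_+\,\nu_+(B^+\mid T^+).\tag{4}$$

If $T^+=T$, this bounds $\mu(T\cap B^-)-\mu(T\cap B^+)$. Otherwise $\nu_+(T^+)=\tau$, so $A_+=\tau M_+\nu_+(B^+\mid T^+)$. Then (4) gives

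$$\mu(T\cap B^-)\le A_-\le3\tau M_+\,\nu_+(B^+\mid T^+).$$

This proves one direction of the claim. Exchanging the two signs proves the other. ∎

For a threshold statistic $F$ and a labeling $y$, set $R_i(y)=\tau$ if $i\notin I$. If $i\in I$, set

$$R_i(y)=\tau+\big|\operatorname{Cov}_{\nu_y}(F,\tau^{-1}\mathbf 1_{B_i})\big|+3\int\nu_y(B_i\mid T^y)\,d|\omega|,$$

where the integral runs over the threshold events $T$ that make up $F$.

> **Proposition C.2.** (a) For every index $i$ and every choice of the other labels,
>
> $$\big|\operatorname{Cov}_\mu(F,\mathbf 1\{X_i>0\})\big|\le M_+R_i(y^+)+M_-R_i(y^-).$$
>
> (b) For every labeling $y$ and every $c\in[0,1]^m$,
>
> $$\sum_ic_iR_i(y)\le\sqrt{2K\|c\|\operatorname{Var}_{\nu_y}(F)}+3\sqrt{K\tau\|c\|}+7\tau\|c\|.$$

*Proof.* (a) The covariance equals $M_+M_-(\mathbb E_{\nu_+}F-\mathbb E_{\nu_-}F)$. If $\min(M_+,M_-)<1/m$, its absolute value is at most $2/m\le\tau$, and the claim holds.

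Otherwise $i\in I$ for both labelings. We have

$$\tau^{-1}\mathbb E_\mu[F\mathbf 1_{B^\pm}]=M_\pm\operatorname{Cov}_{\nu_\pm}(F,\tau^{-1}\mathbf 1_{B^\pm})+M_\pm\frac{\nu_\pm(B^\pm)}{\tau}\,\mathbb E_{\nu_\pm}F.$$

By Lemma B.1, the last term is within $\tau M_\pm$ of $M_+M_-\mathbb E_{\nu_\pm}F$. Subtract the two identities. The difference of their left-hand sides is bounded by integrating Lemma C.1 against $|\omega|$. This gives (a).

(b) The constant terms contribute $\tau\|c\|$. For the other terms we may restrict $c$ to $I$.

Split $c=c'+c''$ according to the sign of $\operatorname{Cov}_{\nu_y}(F,\mathbf 1_{B_i})$. The covariance terms sum to $\operatorname{Cov}(F,H_{c'})-\operatorname{Cov}(F,H_{c''})$. By Cauchy–Schwarz and Proposition B.4, this is at most $\sqrt{2K\|c\|\operatorname{Var}(F)}$.

The event $T^y$ does not depend on $i$ and has probability at least $\tau$. Hence

$$\sum_ic_i\nu_y(B_i\mid T^y)=\tau\,\mathbb E[H_c\mid T^y]\le\tau\Big(\mathbb EH_c+\sqrt{\operatorname{Var}(H_c)/\tau}\Big)\le2\tau\|c\|+\sqrt{K\tau\|c\|}.$$

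Integrating against $3|\omega|$ completes the proof. ∎

## D. Proof of the main results

> **Theorem D.1.** Suppose the prior is log-concave given a latent variable $U$, which may be constant. Draw $S\sim P^n$ with $n\ge2$, and then draw $(U,g)$ from the posterior. There is an absolute constant $C$ such that:
>
> (a) For every measurable $h:\mathcal X\to[-1,1]$, the statistic $F_h=\int h(x)\mathbf 1\{g(x)>0\}P(dx)$ satisfies
>
> $$\mathbb E\operatorname{Var}(F_h\mid S,U)\le C\Delta_n.$$
>
> (b) For every $x'\in\mathcal X$,
>
> $$\mathbb E\int\big|\operatorname{Cov}(f(x),f(x')\mid S,U)\big|\,P(dx)\le C\sqrt{\Delta_n}.$$

The test error equals $P(y=1)+F_h$ with $h(x)=-\mathbb E[y\mid x]$. The frequency of positive predictions corresponds to $h\equiv1$. Theorem 5.1 is therefore a special case.

*Proof.* By enlarging $C$, we may assume $n\ge m_0$. Fix $\eta\in(0,1/2]$, and put

$$m=n+1,\qquad\theta=P(\pi(x)<\eta),\qquad\kappa_m=\frac{K}{\eta m}=\frac{170\log m}{\eta\sqrt m}.$$

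In Steps 1–3, all posteriors are smoothed. Let $S_k$ denote the first $k$ examples. For a threshold statistic $F$ chosen independently of the data, define

$$v_k(F)=\mathbb E\operatorname{Var}(F\mid S_k,U),\qquad\Gamma_n(F)=\mathbb E\big|\operatorname{Cov}(F,\mathbf 1\{X_m>0\}\mid S_n,x_m,U)\big|.$$

Here $U$ is drawn from its posterior given $S_k$ and given $S_n$, respectively.

**Step 1: from a fresh input to a training example.** Let $W_U(y)$ be the prior probability, given $U$, that $\operatorname{sign}X_i=y_i$ for all $i\le m$. Let $W(y)$ be its prior average over $U$. Write $y^\pm$ for the two extensions of the first $n$ labels.

Given $S_n$, the density of $U$ relative to its prior is

$$\frac{W_U(y^+)+W_U(y^-)}{W(y^+)+W(y^-)}.$$

Multiplying this density by $M_\pm$ gives

$$\frac{W_U(y^\pm)}{W(y^+)+W(y^-)}\le\frac{W_U(y^\pm)}{W(y^\pm)}.$$

The right-hand side is the density of $U$ after the example $(x_m,\pm1)$ has been added.

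Define

$$c_i=\frac{\eta\,\mathbf 1\{\pi(x_i)\ge\eta\}}{P(y_i\mid x_i)}\in[0,1],\qquad\text{so that}\qquad\mathbb E\|c\|\le2\eta m.$$

When $\pi(x_m)\ge\eta$, summing over the two values of $y_m$ is the same as taking the expectation with weight $c_m/\eta$. When $\pi(x_m)<\eta$, we bound the covariance by one. Proposition C.2(a) then gives

$$\Gamma_n(F)\le\theta+\frac1\eta\,\mathbb E[c_mR_m],$$

where now $S_m\sim P^m$ and $U$ is drawn from its posterior given $S_m$.

**Step 2: exchangeability.** This joint law is invariant under permutations of the $m$ examples. Hence $\mathbb E[c_mR_m]=m^{-1}\mathbb E\sum_ic_iR_i$. By Proposition C.2(b) and Cauchy–Schwarz,

$$\Gamma_n(F)\le\theta+2\sqrt{\kappa_mv_{n+1}(F)}+3\sqrt{2\kappa_m\tau}+14\tau.$$

Since $\kappa_m\ge170\tau$, we obtain

$$\Gamma_n(F)\le\theta+2\sqrt{\kappa_{n+1}v_{n+1}(F)}+\kappa_{n+1}.\tag{5}$$

**Step 3: closing the recursion.** The variable $\Phi(g(x)/\sigma)$ is a Gaussian average of indicators of threshold events. Therefore

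$$F^\sigma=\int h(x)\,\Phi(g(x)/\sigma)\,P(dx)$$

is a threshold statistic.

Given $S_n$, the noise $\xi_m$ is independent of $(U,g)$. We may thus replace $\mathbf 1\{X_m>0\}$ by $\Phi(g(x_m)/\sigma)$ in the definition of $\Gamma_n$. Expanding one of the two copies of $F^\sigma$ in its variance shows that $v_n(F^\sigma)\le\Gamma_n(F^\sigma)$.

Combining this with (5) and $2\sqrt{\kappa v}\le2\kappa+v/2$ gives

$$v_n(F^\sigma)\le\theta+3\kappa_{n+1}+\tfrac12v_{n+1}(F^\sigma).$$

For the same prior and distribution, this also holds at every larger sample size. The sequence $\kappa_m$ is decreasing and $v_k\le1$, so iteration yields

$$v_n(F^\sigma)\le2\theta+6\kappa_{n+1}.\tag{6}$$

Next apply (5) to $F=\Phi(g(x')/\sigma)$, whose variance is at most $1/4$. This gives

$$\Gamma_n\big(\Phi(g(x')/\sigma)\big)\le\theta+\sqrt{\kappa_{n+1}}+\kappa_{n+1}.\tag{7}$$

**Step 4: removing the smoothing.** The smoothed likelihood is $\prod_i\Phi(y_ig(x_i)/\sigma)$. Since no $g(x)$ has an atom, it converges almost surely to the indicator of interpolation as $\sigma\to0$. Likewise $F^\sigma\to F_h$ almost surely.

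Fix an interpolable $S$. By dominated convergence, the posterior density of $U$ converges and stays bounded. The conditional variances and covariances also converge, for every $U$ under which $S$ is interpolable. The remaining values of $U$ have vanishing posterior weight.

Fatou's lemma over $S$ now transfers (6) and (7) to the unsmoothed posterior. Passing from indicators to signs multiplies covariances by four. Optimizing over $\eta$ proves both claims, which are trivial when $\Delta_n>1$. ∎

**Proof of Corollary 5.3.** Given $S$, put $a(x)=\mathbb Ef(x)$ and $k(x,x')=\mathbb E[f(x)f(x')]$. Since $\operatorname{dis}(f,f')=\frac12(1-\mathbb E_x[f(x)f'(x)])$,

$$\operatorname{Var}(\operatorname{dis}\mid S)=\tfrac14\,\mathbb E_{x,x'}\big[k(x,x')^2-a(x)^2a(x')^2\big]\le\tfrac12\,\mathbb E_{x,x'}\big|\operatorname{Cov}(f(x),f(x')\mid S)\big|.$$

The variance of $\operatorname{dis}-\operatorname{err}$ is at most twice the sum of the two variances. The two parts of Theorem D.1 conclude the proof. ∎

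## E. Proof of Theorem 5.4

### E.1 Too little noise

Let $x$ be uniform on $\{1,\dots,n^3\}$. Independently, let $y=-1$ with probability $\eta$. Take $g(x)=\zeta_x-u$, with independent standard exponentials $\zeta_x$. Put $\ell(u)=\log(e^u-1)$, and give $u\in[1,2]$ a density proportional to $\exp\{(n-\eta n\ell'(3/2))u\}$. This is a linear model with a log-concave prior.

Let $k$ be the number of negative labels, and let $s=\sqrt{1+\eta n}$. By a union bound and Chebyshev's inequality, with probability at least $1/2$ the training inputs are distinct and $|k-\eta n|\le2s$. On this event the posterior log-density of $u$ is, up to a constant,

$$\psi(u)=k\ell(u)-\eta n\ell'(3/2)u.$$

On $[1,2]$ we have $0<\ell'\le2$ and $-1\le\ell''<0$. Hence $|\psi'(3/2)|\le4s$ and $-3s^2\le\psi''\le0$.

By concavity, $|\psi'|\le4s$ also holds at a maximizer of $\psi$. So $\psi$ is within $3$ of its maximum on an interval of length $1/(2s)$. The posterior density is therefore at most $2e^3s$, which implies $\operatorname{Var}(u\mid S)\ge c/s^2$.

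Finally,

$$\mathbb E[\operatorname{err}(f)\mid u,S]=\text{const}-(1-n^{-2})(1-2\eta)e^{-u}.$$

Its derivative in $u$ is at least $3e^{-2}/8$. The law of total variance gives the claim. ∎

### E.2 A prior that is not log-concave

Let $x$ be uniform on $\{\pm1\}^{2^n}$, and let $y$ be an independent fair sign. Take $g(x)=\zeta x_U$, where $U$ is a uniform coordinate and $\zeta$ is exponential. This prior is log-concave given $U$.

The number of interpolating coordinates is $\operatorname{Binomial}(2^n,2^{-n})$. It equals two with probability tending to $1/(2e)$. If the two coordinates are $a$ and $b$, then

$$\operatorname{Cov}(f(x),f(x')\mid S)=\tfrac14(x_a-x_b)(x'_a-x'_b).$$

This has absolute value one for a quarter of the pairs $(x,x')$. ∎

### E.3 A random critical value

Let $w=(u,v)\in\mathbb R\times\mathbb R^{N-1}$ be standard Gaussian, and let $g(x)=\langle w,x\rangle$. With probability $1/n$, the input is the rare point $(-1,0)$. Otherwise it is $(1,G)$, with $G\sim\mathcal N(0,I/(N-1))$. The label is independent of the input and equals $+1$ with probability $0.9$.

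Let $e_0(w)$ be the error on the non-rare inputs, so that $|\operatorname{err}-e_0|\le1/n$. A sample with at most one rare point is almost surely linearly independent, and hence interpolable.

**One rare example.** With probability tending to $0.9/e>0.3$, the sample contains exactly one rare point and its label is positive. Every interpolator then has $u<0$. It labels at most half of the non-rare inputs positive, so $e_0\ge1/2$.

**No rare example.** This has probability tending to $1/e>0.3$, and we condition on it. The extreme singular values of the matrix with rows $G_i$ converge in probability to $1\pm\sqrt\alpha$ [18]. With high probability they lie in $[0.95,1.05]$. The density of $(\langle v,G_i\rangle)_{i\le n}$ is then at least $0.9^n$ times that of $\mathcal N(0,0.95^2I)$.

Restrict $u/0.95$ to $[1.2,1.3]$, and use $\Phi(1.2)>0.88$ and $\Phi(-1.3)>0.09$. With high probability, the prior mass of the interpolators is at least

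$$c\,\big(0.9\cdot0.88^{0.9}\cdot0.09^{0.1}-o(1)\big)^n\ge0.6^n.$$

The expected prior mass of interpolators with $e_0\ge0.45$ is at most $0.55^n$. By Markov's inequality, their posterior mass tends to zero in probability. Hence $e^*(S)\le0.46$ with high probability. ∎

## F. Limitations

The results concern binary classifiers sampled from a posterior, and do not cover stochastic gradient descent. For finite networks they control only the variance that remains once the hidden layers are given.

Corollary 5.2 gives convergence in probability, whereas the conjecture in [4] is phrased with almost sure convergence. For constant noise, our upper bound $\log n/\sqrt n$ does not match the lower bound $1/n$. Finally, the noiseless counterexample uses a non-Gaussian prior. We do not determine whether the Gaussian prior gives concentration for every noiseless distribution.
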